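# STABLE CHATTERING IN A BOUND CONSTRAINED BOUNDARY CONTROL PROBLEM FOR THE ONE-DIMENSIONAL HEAT EQUATION

Claude

*Autonomous unpublished manuscript*

**RESUME :** On étudie le contrôle frontière de l'équation de la chaleur en dimension un, avec contraintes de borne et coût final quadratique. La cible est supposée non atteignable, régulière près du bord contrôlé, et de flux strictement compris entre les bornes. Le nombre de commutations est alors soit inférieur à un seuil, soit infini, et le second cas est stable. Pour les cibles $C^\infty$ près de ce bord, on obtient la loi asymptotique des instants de commutation.

**ABSTRACT :** We consider Neumann or Robin control of the one-dimensional heat equation, with bounds on the control and a terminal $L^2$ cost. The target is assumed unreachable and of class $W^{2,\infty}$ near the controlled end, with a boundary flux strictly between the bounds. We prove that the number of switchings of the optimal control is either infinite or below a threshold, which is locally uniform in the target. It is infinite when the target is close enough to the reachable set, and it stays infinite under small perturbations of the same regularity. If it is infinite and the target is $C^\infty$ near the controlled end, the number of switchings before time $T-t$, divided by $\log^2 t$, tends to $(1+8m)/(4\pi^2)$ for some $m\in\{0,1,\dots,\infty\}$. We show that $m=0$ on a nonempty open set of targets, which contains polynomials. For these targets the $n$-th switching takes place at time $T-\exp(-(2\pi+o(1))\sqrt n)$.

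## I - INTRODUCTION

Let $T>0$, $\alpha\ge 0$, $a<b$ and $y_d\in L^2(0,1)$ be given. The subject of this paper is the problem

$$(1.1)\qquad \text{Min}\ \int_0^1 (y(T,x)-y_d(x))^2dx,\qquad a\le u(t)\le b\ \text{ a.e. in }(0,T),$$

where

$$(1.2)\qquad \begin{cases} y_t=y_{xx}\quad\text{in }(0,T)\times(0,1),\\ -y_x(t,0)+\alpha y(t,0)=u(t),\qquad y_x(t,1)=0,\\ y(0,x)=0.\end{cases}$$

J.F. Bonnans [1, §6] used a discretization of (1.1) to test a projected variable metric method. After the change $x\to1-x$, his data are $\alpha=0$, $a=-1/2$, $b=2$ and $y_d=1_{(0,1/2)}$. His superlinear convergence result for the quasi-Newton version rests on finite identification of the binding set, and his computed controls lie on a bound at all time steps but at most one. This leads one to ask whether the binding set of (1.1) itself is described by finitely many switching times. For an unreachable target the following is known:

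- the optimal control is bang-bang, and its switching times can accumulate only at $T$ (see K. Glashoff and E. Sachs [5], F. Tröltzsch and D. Wachsmuth [10]),
- there are finitely many switchings if $y_d$ is continuous and $y(T,0)\ne y_d(0)$ (see [10], and V. Dhamo and F. Tröltzsch [3] for a technique to locate and count them),
- a finite bang-bang principle holds when the $L^2$ norm is replaced by the maximum norm (K. Glashoff and N. Weck [6]).

We say that the optimal control *chatters* if it has infinitely many switchings. Whether this can happen in (1.1) was open for a long time. C. Christof [2] recently answered the question by constructing a particular target for which it does.

Our study differs from [2] in two respects. In both we assume that $y_d$ is unreachable, is $W^{2,\infty}$ near $x=0$, and has its flux $-y_d'(0)+\alpha y_d(0)$ in $(a,b)$.

First, we show that chattering needs no special construction. Within a bounded class of such targets, with flux kept away from $a$ and $b$, it occurs for every target close enough to the reachable set. It also occurs as soon as the number of switchings exceeds a threshold, and it is therefore stable. In particular it occurs for all small positive multiples of the step target of [1].

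Second, we find how the switchings accumulate. If the control chatters and $y_d$ is $C^\infty$ near $0$, the $n$-th switching time $T-\tau_n$ satisfies

$$\frac{\log(1/\tau_n)}{\sqrt n}\to\frac{2\pi}{\sqrt{1+8m}}\qquad\text{for some } m\in\{0,1,\dots,\infty\}.$$

For every $T,\alpha,a,b$, we have $m=0$ on a nonempty open set of targets.

In finite dimension, chattering goes back to A.T. Fuller [4], and its stability to I. Kupka [8] and to M.I. Zelikin and V.F. Borisov [11]. There the switching times accumulate geometrically, whereas here $\tau_{n+1}/\tau_n\to1$. Our proofs combine classical devices: multiplier identities of Rellich-Pohozaev type, an iteration over scales as in $\varepsilon$-regularity theory, a Carleman type inequality, and Blaschke products like those in D.J. Newman's work [9] on rational approximation.

The paper proceeds as follows. §2 represents the switching function by an explicit kernel and derives two weighted inequalities. §3 proves the threshold theorem. §4 determines the possible orders of vanishing of the switching function, and §5 converts the order into a count of switchings. §6 shows that the lowest order occurs on an open set, and returns to the example of [1].

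## II - THE SWITCHING FUNCTION

We write $H=\{\operatorname{Re}\tau>0\}$ and $D_t=H\cap\{|\tau|<t\}$. Let $(\lambda_i,e_i)$ be the orthonormal eigenpairs of $-d^2/dx^2$ with the homogeneous boundary conditions of (1.2). Put

$$G(\tau,x)=\sum_i e^{-\lambda_i\tau}e_i(0)e_i(x),\qquad \bar u(\tau)=u(T-\tau),$$

so that $y(T,\cdot)=\int_0^T\bar u(\sigma)G(\sigma,\cdot)d\sigma$. The set $\mathcal R$ of final states of admissible controls is closed and convex in $L^2(0,1)$. Its elements are continuous on $[0,1]$ and uniformly bounded. The optimal final state is the projection of $y_d$ on $\mathcal R$, so the optimal residual $r=y(T,\cdot)-y_d$ depends continuously on $y_d$ in $L^2$.

The *switching function* is

$$p(\tau)=\int_0^1G(\tau,x)r(x)dx .$$

It is holomorphic in $H$, and on each compact subset of $H$ it is bounded by a constant times $\|r\|_{L^2}$. If $y_d\notin\mathcal R$ then $p\not\equiv0$, because the $\lambda_i$ are distinct and $e_i(0)\neq0$. The optimality condition reads

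$$(2.1)\qquad \bar u=a\ \text{ where } p>0,\qquad \bar u=b\ \text{ where } p<0,$$

and determines the optimal control. The *switching points* are the sign changes $\tau_1>\tau_2>\cdots$ of $p$ in $(0,T)$.

**Definition 2.1.** Put $\Phi(y)=-y'(0)+\alpha y(0)$. For an integer $M\ge1$ and $\Lambda\ge1$, we denote by $\mathcal Y_M(\Lambda)$ the set of $y_d\notin\mathcal R$ such that

$$\|y_d\|_{L^2(0,1)}\le\Lambda,\qquad \|y_d\|_{W^{2M,\infty}(0,1/\Lambda)}\le\Lambda,\qquad a+1/\Lambda\le\Phi(y_d)\le b-1/\Lambda.\quad\square$$

In §2 and §3 we suppose $y_d\in\mathcal Y_M(\Lambda)$. The constants there are uniform over this class. They are also independent of the parameter $s$ introduced below, and locally uniform in the exponent $\gamma$.

We use the boundary kernel of the half-line,

$$k(\tau)=(\pi\tau)^{-1/2}-\alpha e^{\alpha^2\tau}\operatorname{erfc}(\alpha\sqrt\tau)=\frac1{2\sqrt\pi}\int_0^\infty e^{-\alpha^2\sigma}(\tau+\sigma)^{-3/2}d\sigma .$$

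It satisfies $k'-\alpha^2k=-\tau^{-3/2}/(2\sqrt\pi)$.

**Proposition 2.1.** There exist constants $\kappa>0$ and $\tau_0\in(0,\min(T,1))$, a polynomial $v$ of degree less than $M$ with coefficients bounded by $C$, and a real function $w$ supported in $[0,T+1]$ with $|w|\le C$, such that

$$(2.2)\qquad w=\bar u-v,\qquad |w|\ge\kappa,\qquad pw\le0\qquad\text{a.e. on }(0,\tau_0),$$

and such that $P(\tau)=\int_0^\infty k(\tau+\sigma)w(\sigma)d\sigma$ satisfies

$$(2.3)\qquad |p-P|+|\tau|\,|p'-P'|\le C|\tau|^M\qquad\text{for } |\arg\tau|\le\pi/4,\ 0<|\tau|\le T.\quad\square$$

**Proof**

The Laplace transforms of $G(\cdot,x)$ and $k$ at the point $\zeta^2$ are

$$\frac{\cosh\zeta(1-x)}{\zeta\sinh\zeta+\alpha\cosh\zeta}\qquad\text{and}\qquad\frac1{\zeta+\alpha}.$$

Inversion along a contour with asymptotes $\arg\zeta^2=\pm7\pi/8$ gives the following standard bounds for $|\arg\tau|\le\pi/4$, $|\tau|\le2T$. Every $\tau$-derivative of $G(\tau,0)-k(\tau)$ is bounded. So is every $\tau$-derivative of $G(\tau,x)$ for $x\ge1/(2\Lambda)$. Finally $\int_0^1|G(\tau,x)|dx\le C$.

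For $f\in W^{2,\infty}(0,1)$ vanishing near $1$, Green's formula gives

$$\frac d{d\tau}\int_0^1 Gf\,dx=-\Phi(f)G(\tau,0)+\int_0^1Gf''dx .$$

Split $y_d$ with a cut-off function equal to $1$ on $[0,1/(2\Lambda)]$ and supported in $[0,1/\Lambda)$, and apply this formula $M$ times. With $v_i=\Phi(y_d^{(2i)})$ we get

$$\frac{d^M}{d\tau^M}\int_0^1Gy_d\,dx=-\sum_{i<M}v_i\,k^{(M-1-i)}(\tau)+O(1).$$

Put $v(\sigma)=\sum_{i<M}v_i(-\sigma)^i/i!$. By integration by parts, the $M$-th derivative of $\int_0^Tk(\tau+\sigma)v(\sigma)d\sigma$ has the same expansion. Since $p=\int_0^TG(\tau+\sigma,0)\bar u(\sigma)d\sigma-\int_0^1Gy_d\,dx$, the function

$$\psi(\tau)=p(\tau)-\int_0^Tk(\tau+\sigma)(\bar u-v)(\sigma)d\sigma$$

has a bounded $M$-th derivative in the sector of (2.3).

Take $w=\bar u-v$ on $(0,T)$. The functions $k,\dots,k^{(M-1)}$ are analytic with different singularities at $0$, hence linearly independent on $(T,T+1)$. On that interval we take for $w$ their linear combination such that $\int_T^{T+1}k^{(i)}w=\psi^{(i)}(0)$ for $i<M$. Taylor's formula gives (2.3).

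As $v(0)=\Phi(y_d)$, we have $a+\kappa\le v\le b-\kappa$ on some $[0,\tau_0]$, with $\kappa=1/(2\Lambda)$. Then (2.1) gives (2.2). □

We put

$$(2.4)\qquad Q=P'-\alpha^2P=-\frac1{2\sqrt\pi}\int_0^\infty(\tau+\sigma)^{-3/2}w(\sigma)d\sigma .$$

The function $P$ is holomorphic in $\mathbb C\setminus(-\infty,0]$, and

$$(2.5)\qquad |P|\le C(1+|\tau|)^{-1/2},\qquad |P'|+|Q|\le C|\tau|^{-1/2}(1+|\tau|)^{-1}\qquad\text{in }H,$$

$$(2.6)\qquad |P(\tau)-P(0)|\le C|\tau|^{1/2}\qquad\text{in }\mathbb C\setminus(-\infty,0].$$

The integral expression of $k$ gives (2.5). The first expression gives (2.6), because $e^{z^2}\operatorname{erfc}z$ is Lipschitz for $\operatorname{Re}z\ge0$ and $\int_0^\infty|(\tau+\sigma)^{-1/2}-\sigma^{-1/2}|d\sigma\le C|\tau|^{1/2}$. In particular $p$ is absolutely continuous on $[0,T]$, and $p(0)=P(0)=r(0)$.

For $j=0,1$, let $dm_j=(\operatorname{Re}\tau)^{j-1/2}dA$ on $H$, where $dA$ is the area measure, and let $\langle f,g\rangle_j=\int_Hf\bar g\,dm_j$.

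**Lemma 2.1.** If $f\in L^2(m_0)$ is holomorphic, then

$$\langle f,Q\rangle_0=-\sqrt{2\pi}\int_0^\infty fw\,d\sigma .$$

If also $f'\in L^2(m_1)$, then $\langle f',Q\rangle_1=-\frac14\langle f,Q\rangle_0$. □

**Proof**

By the Paley-Wiener theorem, the holomorphic functions of $L^2(m_j)$ have the form $f=\int_0^\infty e^{-\tau\xi}\tilde f(\xi)d\xi$, and

$$\langle f,g\rangle_j=2\pi\Gamma(j+\tfrac12)\int_0^\infty\tilde f\,\overline{\tilde g}\,(2\xi)^{-j-1/2}d\xi .$$

Differentiation multiplies $\tilde f$ by $-\xi$, which gives the second formula. For $g=(\cdot+\sigma)^{-3/2}$ we have $\tilde g=2\pi^{-1/2}\xi^{1/2}e^{-\sigma\xi}$. Hence $\langle f,g\rangle_0=2\sqrt2\,\pi f(\sigma)$ and $\|g\|_{L^2(m_0)}=C\sigma^{-3/4}$. Integration against $w(\sigma)d\sigma$ gives the first formula. □

Now let

$$(2.7)\qquad j\in\{0,1\},\qquad \tfrac12<\gamma<M+j,\qquad 0<s\le1,\qquad\chi(\tau)=(\tau+s)^{-\gamma}.$$

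The following quantities depend on $j,\gamma,s$, and are finite by (2.5):

$$X=\int_H|\chi||P'|^2dm_j,\qquad R=\int_H\operatorname{Re}\chi\,|P'|^2dm_j,$$

$$Y=\int_H|\chi|\frac{|P|^2}{|\tau+s|^2}dm_j,\qquad Z=\int_0^{\tau_0}\chi|p|\,d\tau .$$

We also write $E_j(t)=\int_{D_t}|P'|^2dm_j$.

**Proposition 2.2.** Put $\mathcal E=1+Y+\sqrt{XY}$.

(i) If $j=0$, then $R\le C(Z+\mathcal E)$. If in addition $p(0)=0$, then $|R|\le C(Z+\mathcal E)$.

(ii) If $j=1$, then $R+\kappa Z/2\le C\mathcal E$. □

**Proof**

We have

$$(\chi P)'\bar Q-\chi|P'|^2=\chi'P\overline{P'}-\alpha^2(\chi P'+\chi'P)\bar P .$$

On $D_1$ we have $|\tau+s|\le2$, so the integral of the right hand side over $D_1$ is $O(Y+\sqrt{XY})$. Outside $D_1$ the right hand side is $O(|\tau|^{-\gamma-2})$, which is $m_j$-integrable. Hence

$$\operatorname{Re}\langle(\chi P)',Q\rangle_j=R+O(\mathcal E).$$

(i) By Lemma 2.1, (2.3) and $\gamma<M$,

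$$\langle(\chi P)',Q\rangle_0=-\sqrt{2\pi}\int_0^{\tau_0}(\chi p)'w\,d\tau+O(1).$$

By (2.1), on $(0,\tau_0)$ the function $\chi pw$ coincides a.e. with $h=\chi\min\{(a-v)p,(b-v)p\}$. This function is nonpositive and absolutely continuous, and $h'=(\chi p)'w-\chi pv'$ a.e. Therefore

$$\int_0^{\tau_0}(\chi p)'w\,d\tau=|h(0)|+O(1+Z).$$

As $h(0)=0$ when $p(0)=0$, both assertions follow.

(ii) By (2.2), (2.3) and $\gamma<M+1$,

$$(2.8)\qquad \int_0^\infty\chi Pw\,d\tau\le-\kappa Z+C.$$

By Lemma 2.1, $\langle(\chi P)',Q\rangle_1$ is this integral multiplied by $\sqrt{2\pi}/4$, which exceeds $1/2$. □

## III - A THRESHOLD ON THE NUMBER OF SWITCHINGS

We say that a scale $t\le\tau_0$ is *$\delta$-dense* if every subinterval of $[t/2,t]$ of length $\delta t$ contains a switching point (here $0<\delta\le1/2$). We show that dense switchings make $P'$ small, and that smallness of $P'$ forces dense switchings at the next scale.

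**Lemma 3.1.** For every $\eta>0$ there exists $\delta>0$ with the following property. If $s\le t_1\le\tau_0$ and all $t\in[s,t_1]$ are $\delta$-dense, then

$$Y\le\eta X+C_\eta\,t_1^{1/2-\gamma}.\quad\square$$

**Proof**

We first show that for $\delta$ small enough

$$(3.1)\qquad \int_{D_1}|f|^2dm_j\le\eta\int_{D_2}|f'|^2dm_j+\delta^{-1}\sup_\Sigma|f|^2$$

whenever $f$ is holomorphic in $D_2$ and $\Sigma\subset[1/2,1]$ meets every subinterval of length $\delta$.

For $0<x<1$ and $|y|<1$, the Cauchy-Schwarz inequality gives

$$(3.2)\qquad |f(x+iy)|^2\le2|f(1+iy)|^2+4\int_0^1|f'(\xi+iy)|^2\xi^{j-1/2}d\xi .$$

So the left hand side of (3.1) is finite when the right hand side is. If (3.1) fails for every $\delta=1/n$, we get $f_n$ and $\Sigma_n$ with

$$\int_{D_1}|f_n|^2dm_j=1,\qquad\int_{D_2}|f_n'|^2dm_j\le1/\eta,\qquad\sup_{\Sigma_n}|f_n|\to0 .$$

The $f_n$ form a normal family in $D_2$, and every limit vanishes on $[1/2,1]$. Thus $f_n\to0$ locally uniformly. By (3.2), the integral of $|f_n|^2dm_j$ over $D_1\cap\{\operatorname{Re}\tau<\varepsilon\}$ is $O(\varepsilon^{1/2})$ uniformly in $n$. This contradicts the normalization and proves (3.1).

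Apply (3.1) to $P(t\,\cdot)$. By (2.3), $|P|\le Ct^M$ at the switching points in $[t/2,t]$. Hence

$$\int_{D_t}|P|^2dm_j\le\eta t^2E_j(2t)+C_\eta t^{2M+j+3/2}\qquad(s\le t\le t_1).$$

Since $p$ has a zero in $(0,t_1]$, (2.3) and (2.6) give $|P(0)|\le Ct_1^{1/2}$. With (2.5) and (2.6),

$$\int_{D_t}|P|^2dm_j\le C\min(1,t)\,t^{j+3/2}\le Ct^{5/2}\qquad(t\ge t_1).$$

Integrate these two bounds against $t^{-\gamma-3}dt$ over $(s,\infty)$. On $H$, $|\tau+s|$ is comparable to $\max(s,|\tau|)$, so Fubini's theorem yields $Y\le C\eta X+C_\eta+Ct_1^{1/2-\gamma}$. As $t_1\le1$, it remains to rename $\eta$. □

In the rest of this section $M=1$, so that $v$ is constant. We define

$$e(t)=t^{1/2}\int_1^2|P'(t\sigma)|d\sigma .$$

**Lemma 3.2.** Given $\delta>0$ and $K>1$, there exists $\varepsilon\in(0,\tau_0]$ such that, if $t\le\varepsilon$ and $e(t)\le\varepsilon$, all scales in $[t/K,t]$ are $\delta$-dense. □

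**Proof**

Otherwise there is a sequence of targets in $\mathcal Y_1(\Lambda)$, with $t_n\to0$ and $e_n(t_n)\to0$, for which the conclusion fails. Along a subsequence, $w_n(t_n\cdot)$ converges weakly-$*$ in $L^\infty(0,\infty)$ to some $w_\infty$, and has a constant sign on a fixed subinterval of $(0,1)$. By (2.2), $w_\infty\ne0$.

On the other hand $Q_n-P_n'$ is bounded, so $t_n^{1/2}Q_n(t_n\cdot)\to0$ in $L^1(1,2)$. By (2.4), $\int_0^\infty(\tau+\sigma)^{-3/2}w_\infty(\sigma)d\sigma=0$ for $1<\tau<2$. Up to a constant, this function is the Laplace transform of $\xi^{1/2}\int_0^\infty e^{-\xi\sigma}w_\infty(\sigma)d\sigma$. Hence $w_\infty=0$, a contradiction. □

**Proposition 3.1.** There exists $\varepsilon_0\in(0,\tau_0]$ with the following property. If $e(t_1)\le\varepsilon_0$ for some $t_1\le\varepsilon_0$, then

$$(3.3)\qquad\text{for every }\delta>0,\text{ all sufficiently small scales are }\delta\text{-dense}.\quad\square$$

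**Proof**

Take $j=0$ and $\gamma=3/4$. Then $R\ge\cos(3\pi/8)X$ and $Z\le C$, so Proposition 2.2 (i) gives $X\le C(1+Y)$. By Lemma 3.1 there is $\delta_0>0$ such that $X\le Ct_1^{-1/4}$ whenever all scales in $[s,t_1]$ are $\delta_0$-dense. In that case the mean value inequality gives

$$(3.4)\qquad e(s)^2\le Cs^{-1/2}E_0(3s)\le Cs^{1/4}X\le C_0(s/t_1)^{1/4}.$$

Let $\varepsilon_1$ be given by Lemma 3.2 for the pair $(\delta_0,2)$. Choose $K>1$ with $C_0K^{-1/4}\le\varepsilon_1^2$. Then let $\varepsilon_0\le\varepsilon_1$ be given by Lemma 3.2 for $(\delta_0,K)$.

Under the hypothesis, the scales in $[t_1/K,t_1]$ are $\delta_0$-dense. Suppose that those in $[s,t_1]$ are, for some $s\le t_1/K$. Then $e(s)\le\varepsilon_1$ by (3.4), so those in $[s/2,s]$ are too. By induction all scales below $t_1$ are $\delta_0$-dense. Now (3.4) shows that $e(s)\to0$, and Lemma 3.2 gives (3.3). □

**Theorem 3.1.** For every $\Lambda\ge1$ there exist $N_0$ and $d_0>0$ with the following property. Let $y_d\in\mathcal Y_1(\Lambda)$, and suppose that $\operatorname{dist}_{L^2}(y_d,\mathcal R)\le d_0$, or that the optimal control has more than $N_0$ switchings. Then the optimal control chatters. Moreover (3.3) holds, $\tau_{n+1}/\tau_n\to1$, and $y(T,0)=y_d(0)$. □

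**Proof**

All the conclusions follow from (3.3). By Proposition 3.1 we may thus suppose $e(t)>\varepsilon_0$ for all $t\le\varepsilon_0$. We have to bound $\|r\|_{L^2}$ from below and the number of zeros of $p$ from above.

As $|p'-P'|\le C$, there is a constant $t_*\le\min(\varepsilon_0,T/3)$ such that

$$(3.5)\qquad t^{1/2}\int_1^2|p'(t\sigma)|d\sigma\ge\varepsilon_0/2\qquad(0<t\le t_*).$$

Taking $t=t_*$ bounds $\|r\|_{L^2}$ from below. By the theorems of Montel and Hurwitz, it also bounds the number of zeros of $p$ in $[t_*,T]$.

If $t\le t_*$ is a zero of $p$, then $t^{-1/2}p(tz)$ is bounded for $|\arg z|<\pi/4$, $|z|<3$, by (2.3) and (2.6). With (3.5), the same two theorems bound the number of zeros in $[t,2t]$. It therefore suffices to bound the cardinal of any finite set $\Sigma\subset(0,t_*]$ of zeros whose successive ratios are at least $2$.

Let $e^{\ell_1}$ and $e^{\ell_2}$ be the smallest and largest points of $\Sigma$. Put

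$$f(\ell)=e^{-\ell/2}p(e^\ell),\qquad \omega(\ell)=w(e^\ell),\qquad \omega_1=\omega1_{[\ell_1,\ell_2]}.$$

If $e^\ell\in\Sigma$, then $f(\ell)=0$, and (3.5) gives $\int_\ell^{\ell+\log2}f'^2\ge1/C$. So the theorem will follow from

$$(3.6)\qquad \int_{\ell_1}^{\ell_2}f'^2d\ell\le C .$$

By (2.4), $e^{-\ell/2}\int_0^{e^\ell}Q=-(W*\omega)(\ell)$, where

$$W(\ell)=\pi^{-1/2}e^{-\ell}\left[e^{\ell/2}-(1+e^{-\ell})^{-1/2}\right],\qquad |W|+|W'|\le Ce^{-|\ell|/2}.$$

We have $|p'-Q|\le C$, $|p(0)|\le Ce^{\ell_1/2}$ and $\ell_2\le0$. It follows that

$$(3.7)\qquad |f'+W'*\omega_1|\le C\left(e^{-(\ell-\ell_1)/2}+e^{-(\ell_2-\ell)/2}\right)\qquad\text{on }[\ell_1,\ell_2].$$

By (2.1), $f'\omega$ is the derivative of $\min\{(a-v)f,(b-v)f\}$, which vanishes at $\ell_1$ and $\ell_2$. Hence $\int f'\omega_1=0$, and (3.7) gives

$$(3.8)\qquad \int_{\mathbb R}(W'*\omega_1)\,\omega_1\,d\ell\le C .$$

Euler's beta integral and the reflection formula give

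$$\hat W(\xi)=\int_{\mathbb R} We^{-i\xi\ell}d\ell=\frac{\Gamma(1+i\xi)}{\Gamma(\frac32+i\xi)\cosh\pi\xi}=\frac1{\sqrt\pi\cosh\pi\xi}\int_0^\infty e^{-i\xi t}q(t)dt,$$

with $q(t)=e^{-t}(1-e^{-t})^{-1/2}$. Thus $|\hat W|\le C/\cosh\pi\xi$. As $-q'\ge e^{-t}$,

$$\operatorname{Re}(i\xi\hat W)=\frac{\int_0^\infty(1-\cos\xi t)(-q'(t))dt}{\sqrt\pi\cosh\pi\xi}\ge\frac{\xi^2}{\sqrt\pi(1+\xi^2)\cosh\pi\xi}\ge\frac{|\xi\hat W|^2}C .$$

By Plancherel's theorem, (3.8) implies $\|W'*\omega_1\|_{L^2}\le C$. With (3.7) this proves (3.6). □

**Corollary 3.1.** The targets whose optimal control chatters form a relatively open subset of $\mathcal Y_1(\Lambda)$ for the $L^2$ topology. □

Indeed, $N_0+1$ sign changes of $p$ persist under a small change of $r$.

**Remark 3.1.** A hypothesis on the flux is needed. If $\Phi(y_d)\notin[a,b]$, the construction of $P$ with $M=1$ remains valid, but $w$ has one sign on $(0,T)$ and stays away from zero. By (2.3) and (2.4), $|p'|\ge c\tau^{-1/2}$ near $0$ for some $c>0$, so there are finitely many switchings. □

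## IV - THE ORDER OF THE SWITCHING FUNCTION

In §4 and §5 we fix a target $y_d\in\mathcal Y_M(\Lambda)$ whose optimal control chatters, and constants may depend on it. By Theorem 3.1, $p(0)=0$ and (3.3) holds. Lemma 3.1 then gives, for every $\eta>0$ and all $s\in(0,1]$,

$$(4.1)\qquad \mathcal E\le\eta X+C_\eta .$$

We define the *order* of $p$ by

$$\nu=\sup\Big\{\theta\ ;\ \int_0^T|p(\tau)|\,\tau^{-\theta-1}d\tau<\infty\Big\}.$$

**Lemma 4.1.**

(i) If $\frac12<\theta<M$ and $\int_{D_1}|\tau|^{-\theta-j}|P'|^2dm_j<\infty$ for $j=0$ or $j=1$, then $\nu\ge\theta$.

(ii) $\nu\ge1$.

(iii) If $\frac12<\theta<\min(\nu,M)$, then

$$(4.2)\qquad |P(\rho e^{i\varphi})|\le C_\varphi\,\rho^{\frac12+(\theta-\frac12)(1-|\varphi|/\pi)}\qquad(\rho>0,\ 0<|\varphi|<\pi),$$

$$(4.3)\qquad |P|+|\tau P'|\le C|\tau|^{\theta/2+1/4}\ \text{ in }H,\qquad E_j(t)\le Ct^{\theta+j}.\quad\square$$

**Proof**

(i) Since $dm_1\le|\tau|dm_0$, we may take $j=1$. For $\gamma=\theta+1$, $X$ stays bounded as $s\to0$. By Proposition 2.2 (ii) and (4.1), so does $Z$.

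(ii) For $j=0$ and $\frac12<\gamma<1$ we have $R\ge\cos(\pi\gamma/2)X$ and $Z\le C$. So $X$ is bounded, by Proposition 2.2 (i) and (4.1). Let $s\to0$ and apply (i).

(iii) By (2.6), $f=\tau^{-1/2}P$ is bounded in the upper half-plane. Hence $\log|f|$ is at most the Poisson integral of its boundary values. On the negative axis these are bounded above. On the positive axis,

$$\log|f|\le(\theta-\tfrac12)\log\tau+|P|\tau^{-\theta},$$

and $\int_0^\infty|P|\tau^{-\theta}d\tau/\tau<\infty$ by (2.3) and (2.5). The Poisson kernel at $\rho e^{i\varphi}$ is at most $C_\varphi/\tau$ for $\tau>0$. The Poisson integral of $1_{\tau>0}\log\tau$ is $(1-\varphi/\pi)\log\rho$. This proves (4.2), the case $\varphi<0$ following by symmetry.

Now use (4.2) with a slightly larger $\theta$. It shows that $\tau^{-\theta/2-1/4}P$ is bounded on two rays $\arg\tau=\pm\varphi_1$ with $\pi/2<\varphi_1<\pi$. By (2.6) and the Phragmén-Lindelöf principle, it is bounded between them. Cauchy's estimate gives (4.3). □

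**Lemma 4.2.** Put $c_\gamma=\cos(\pi\gamma/2)$. For every $\eta>0$ there exist $K>1$ and $C$, independent of $s$ and locally uniform in $\gamma$, such that

$$|R-c_\gamma X|\le\eta X+C\big(1+s^{-\gamma}E_j(Ks)\big).$$

If $c_\gamma=1$, then $E_j(Ks)$ may be replaced by $E_j(Ks)-E_j(s/K)$. □

**Proof**

We have $\operatorname{Re}\chi/|\chi|=\cos(\gamma\arg(\tau+s))$. For $K$ large and $\varphi_0<\pi/2$ close to $\pi/2$, this ratio is within $\eta/2$ of $c_\gamma$ where $|\tau|\ge Ks$ and $|\arg\tau|\ge\varphi_0$. It is within $\eta/2$ of $1$ on $D_{s/K}$.

On the region $|\tau|\ge Ks$, $|\arg\tau|\le\varphi_0$, we use Cauchy's estimate on discs whose radius is a small multiple of $|\tau|$. It bounds the integral of $|\chi||P'|^2dm_j$ over this region by $CY$, to which (4.1) applies. On the remaining region we use $|\chi|\le s^{-\gamma}$. □

If $y_d$ is $C^\infty$ on some interval $[0,x_0]$, we may take $M$ as large as we wish, by increasing $\Lambda$.

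**Theorem 4.1.** Suppose that $y_d\notin\mathcal R$ is $C^\infty$ near $0$, that $a<\Phi(y_d)<b$, and that the optimal control chatters. Then $\nu\in\{1,5,9,\dots\}\cup\{\infty\}$. If $\nu<\infty$ and $M>\nu+3$, there is $K>1$ such that, as $s\to0$,

$$(4.4)\qquad \max\{|P'(\tau)|\ ;\ \tau\in\bar H,\ s/K\le|\tau|\le Ks\}\ge s^{\nu/2-3/4+o(1)}.\quad\square$$

**Proof**

Let $\nu<\infty$ and $M>\nu+3$. Proposition 2.2, (4.1) and Lemma 4.2 give

$$(4.5)\qquad X\le C\big(1+s^{-\gamma}E_j(Ks)\big),$$

with $C$ and $K$ locally uniform in $\gamma$, in each of the following two cases:

- $j=0$, $c_\gamma\ne0$ and $\gamma<\nu+1$, since then $Z\le C$ and $|R|\le\eta X+C_\eta$,
- $j=1$ and $c_\gamma>0$, since then $R\le\eta X+C_\eta$.

Suppose $\nu\notin\{1,5,9,\dots\}$. Take $j=0$ if $\nu$ is not an odd integer, and $j=1$ if $\nu\in\{3,7,\dots\}$. Then (4.5) holds uniformly for $\gamma$ near $\nu+j$. Put

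$$F(t)=\int_t^1\sigma^{-\gamma-1}E_j(\sigma)d\sigma .$$

By Fubini's theorem $F(Ks)\le CX$. So (4.5) gives $F(t)\le C_1(1-tF'(t))$ for $t\le1$, with $C_1$ independent of $\gamma$. Equivalently, $t^{1/C_1}(F(t)-C_1)$ is nonincreasing.

If $\gamma>\nu+j$, then $F(0+)=\infty$ by Lemma 4.1 (i). Hence $F(t)\ge ct^{-1/C_1}$ for small $t$, with $c>0$. But (4.3) gives $F(t)\le Ct^{\theta+j-\gamma}$ for every $\theta\in(\frac12,\nu)$. Choosing $\gamma-j-\theta<1/C_1$, we get a contradiction. This proves the first assertion.

To prove (4.4), take $j=0$ and first $\gamma=\nu+\eta$ with $0<\eta<\frac12$. Then (4.5) holds, and $X\to\infty$ as $s\to0$ by Lemma 4.1 (i). Hence $E_0(s)\ge s^{\nu+\eta}$ for small $s$.

Next take $\gamma=\nu+3$. Then $c_\gamma=1$, and

$$Z\le s^{-5/2}\int_0^{\tau_0}|p|\tau^{-\nu-1/2}d\tau\le Cs^{-5/2}.$$

Proposition 2.2 (i), (4.1) and the last part of Lemma 4.2 give, for a fixed $K$,

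$$E_0(s)\le Cs^\gamma X\le C\big(E_0(Ks)-E_0(s/K)\big)+Cs^{\nu+1/2}.$$

Thus $E_0(Ks)-E_0(s/K)\ge s^{\nu+o(1)}$. As $m_0(D_{Ks})=Cs^{3/2}$, (4.4) follows. □

## V - THE ASYMPTOTIC LAW OF THE SWITCHING TIMES

Let $N(t)$ be the number of switching points in $[t,T)$.

We shall use the following compactness theorem [7, Theorem 4.1.9]. Let $U_n$ be subharmonic and locally uniformly bounded above in a connected open set. Suppose that $U_n$ does not tend to $-\infty$ locally uniformly. Then a subsequence converges in $L^1_{loc}$ to a subharmonic function $U$, and along it $\limsup\,\sup_\Delta U_n\le\sup_\Delta U$ for every compact set $\Delta$.

**Theorem 5.1.** Suppose that $y_d\notin\mathcal R$ is $W^{2,\infty}$ near $0$, that $a<\Phi(y_d)<b$, and that the optimal control chatters. Then

$$\liminf_{t\to0}\frac{N(t)}{\log^2t}\ge\frac1{4\pi^2}.$$

If in addition $y_d$ is $C^\infty$ near $0$, then $\nu=1+4m$ with $m\in\{0,1,\dots,\infty\}$, and

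$$(5.1)\qquad \lim_{t\to0}\frac{N(t)}{\log^2t}=\frac{2\nu-1}{4\pi^2}=\frac{1+8m}{4\pi^2}.\quad\square$$

**Proof**

*Lower bound.* Let $\frac12<\theta<\min(\nu,M)$ and $\mu=\theta/2-1/4$. By (4.3) and (2.5), $|Q|\le C|\tau|^{\mu-1/2}$ in $H$. Fix $\eta\in(0,1)$ and an integer $q\ge\mu/\eta$. For small $t$ and $t^{1-\eta}\le s\le\tau_0/e$, put

$$B(\tau)=\prod_{\tau_n\ge t}\frac{\tau-\tau_n}{\tau+\tau_n},\qquad f(\tau)=\frac{B(\tau)}s\,\frac{(\tau/s)^q}{(1+\tau/s)^{2q+2}},$$

the product being over $n\ge1$. As $|B|\le1$ in $H$, Lemma 2.1 and scaling give $|\int_0^\infty fw|\le Cs^\mu$.

The contributions of $(0,t)$ and $(\tau_0,\infty)$ to this integral are $O((t/s)^{q+1})$ and $O(s^{q+1})$. Both are $O(s^\mu)$, since $t/s\le s^\eta$. On $(t,\tau_0)$, the functions $B$ and $w$ change sign at the same points, and $|w|\ge\kappa$. Therefore

$$\int_s^{es}|B|\frac{d\tau}\tau\le Cs^\mu ,$$

and by concavity of the logarithm

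$$\int_s^{es}\log|B|\frac{d\tau}\tau\le\mu\log s+C .$$

We sum over the admissible values $s=e^{-i}$, $i$ an integer. Since $\log|B|\le0$ and $\int_0^\infty\log\left|\frac{\tau-1}{\tau+1}\right|\frac{d\tau}\tau=-\frac{\pi^2}2$, we get

$$\frac{\pi^2}2N(t)\ge\frac\mu2(1-\eta)^2\log^2t-C|\log t| .$$

Hence $\liminf N(t)/\log^2t\ge(2\theta-1)/(4\pi^2)$. With $M=1$ and $\theta\to1$ this is the first assertion. For a $C^\infty$ target $M$ is arbitrary, and $\theta\to\nu$ gives the lower bound in (5.1). This settles the case $\nu=\infty$.

*Upper bound.* Let $\nu<\infty$ and $M>\nu+3$. Take any sequence $s_n\to0$, and put $L_n=\log(1/s_n)$. On $\mathbb C\setminus(-\infty,0]$ define

$$U_n(z)=\frac{\log|P(s_nz)|}{L_n},\qquad h(z)=-\frac12-\Big(\nu-\frac12\Big)\Big(1-\frac{|\arg z|}\pi\Big).$$

The $U_n$ are subharmonic, and locally uniformly bounded above by (2.6). By (4.4) and Cauchy's estimate, there are a subsequence and a point $z_*\in\bar H\setminus\{0\}$ such that

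$$\liminf\ \sup_\Delta U_n\ge-\frac\nu2-\frac14$$

for every small closed disc $\Delta$ centered at $z_*$. So a further subsequence converges, in $L^1_{loc}$ and a.e., to a subharmonic function $U$. By upper semicontinuity, $U(z_*)\ge-\nu/2-1/4$.

By (4.2), $U\le h$ a.e., and hence everywhere by the submean inequality. On $\bar H$ we have $h\le-\nu/2-1/4$, with equality only on the imaginary axis. Thus $z_*$ is imaginary and $U(z_*)=h(z_*)$. As $h$ is harmonic off the real axis, the strong maximum principle and the symmetry $U(\bar z)=U(z)$ give $U=h$ a.e.

Since $-h\le\nu<M$, (2.3) shows that $L_n^{-1}\log|p(s_nz)|$ also tends to $h$ a.e. in the sector $|\arg z|<\pi/4$. By the compactness theorem it does so in $L^1_{loc}$. Taking Laplacians, the counting measure of the zeros of $p(s_n\cdot)$, divided by $L_n$, converges weakly to the measure

$$\frac{\nu-1/2}{\pi^2}\,\frac{d\rho}\rho\qquad\text{on the positive axis}.$$

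The sequence $s_n$ was arbitrary. So, as $s\to0$, $p$ has at most $\big((\nu-\frac12)/\pi^2+o(1)\big)\log(1/s)$ zeros in $[s,es]$. Summing over $s=e^{-i}$ gives the upper bound in (5.1). □

**Remark 5.1.** As $N(\tau_n)=n$, (5.1) means that $\log(1/\tau_n)/\sqrt n\to2\pi/\sqrt{1+8m}$. For $\nu=1$ this is

$$(5.2)\qquad \tau_n=\exp\big(-(2\pi+o(1))\sqrt n\big).\quad\square$$

## VI - THE LOWEST ORDER AND THE STEP TARGET

We now show that (5.2) does occur. The tool is an estimate which is uniform over the targets of higher order.

**Proposition 6.1.** Let $y_d\in\mathcal Y_3(\Lambda)$ be $C^\infty$ near $0$. Suppose that the optimal control chatters and that $\nu>1$. Then

$$(6.1)\qquad \int_0^Tp(\tau)^2\tau^{-4}d\tau\le C,$$

where $C$ depends only on $T,\alpha,a,b$ and $\Lambda$. □

**Proof**

Take $M=3$. By Theorem 4.1, $\nu\ge5$. So (4.3) gives $|P|+|\tau P'|=O(|\tau|^{3/2+\eta})$ in $H$ for some $\eta>0$. We use this bound only to justify convergence; the constants below are uniform.

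Apply (2.8) with $\gamma=7/2$, then Lemma 2.1 with $f=\chi P$, and let $s\to0$. We obtain

$$(6.2)\qquad -\operatorname{Re}\langle\tau^{-7/2}P,P'\rangle_0\le C+\alpha^2\int_H|\tau|^{-7/2}|P|^2dm_0 .$$

For $z=\frac32+i\xi$, let $\hat P(\xi)=\int_0^\infty P(\rho)\rho^{-z}d\rho/\rho$. By rotation of the contour, the corresponding transforms of $P$ and $\tau P'$ along the ray $\arg\tau=\varphi$ are $e^{i\varphi z}\hat P$ and $ze^{i\varphi z}\hat P$. Plancherel's theorem on each ray gives

$$\langle\tau^{-7/2}P,P'\rangle_0=\frac1{2\pi}\int_{\mathbb R}|\hat P|^2\,\bar z\,J(\xi)d\xi,\qquad J(\xi)=\int_{-\pi/2}^{\pi/2}\frac{e^{-2\varphi\xi-5i\varphi/2}}{\sqrt{\cos\varphi}}d\varphi .$$

Cauchy's beta integral states that, for complex $c$,

$$\int_{-\pi/2}^{\pi/2}\frac{e^{ic\varphi}}{\sqrt{\cos\varphi}}d\varphi=\frac{\sqrt2\,\pi^{3/2}}{\Gamma(\frac34+\frac c2)\Gamma(\frac34-\frac c2)} .$$

With $c=2i\xi-\frac52$ and the reflection formula, we get

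$$-\bar zJ(\xi)=\sqrt{2\pi}\,\cosh(\pi\xi)\,\frac{\Gamma(\frac52-i\xi)}{\Gamma(2-i\xi)} .$$

The real part of the last quotient is at least $\Gamma(5/2)$, because for $\operatorname{Re}\zeta>0$

$$\frac{\Gamma(\zeta+\frac12)}{\Gamma(\zeta)}=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\zeta t})\,e^t(e^t-1)^{-3/2}dt .$$

Put $I=\int\cosh(\pi\xi)|\hat P|^2d\xi$. The left hand side of (6.2) is thus at least $I/C$. Plancherel's theorem on rays also shows that $I$ is finite and that $\int_H|\tau|^{-9/2}|P|^2dm_0\le CI$.

Splitting at $|\tau|=\varepsilon$ and using (2.5), we bound the right hand side of (6.2) by $C\varepsilon I+C_\varepsilon$. For $\varepsilon$ small this gives $I\le C$. Hence $\int_0^\infty P^2\tau^{-4}d\tau\le C$, and (2.3) gives (6.1). □

Fix $x_0\in(0,1)$. Let $\mathcal X$ be the Fréchet space of functions of $L^2(0,1)$ whose restriction to $[0,x_0]$ is $C^\infty$. The set

$$\mathcal U=\{y_d\in\mathcal X\ ;\ y_d\notin\mathcal R,\ a<\Phi(y_d)<b\}$$

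is open in $\mathcal X$. Let $\mathcal C$ be the set of $y_d\in\mathcal U$ whose optimal control chatters, and $\mathcal C_1$ the subset where $\nu=1$, that is, where (5.2) holds.

For $c\in(a,b)$, let $y^c$ be the final state produced by the constant control $c$. We consider the targets

$$y_d^\beta(x)=y^c(x)+\beta(1+\alpha x)1_{[0,x_0]}(x),\qquad\beta>0 .$$

**Theorem 6.1.** Let $T>0$, $\alpha\ge0$ and $a<c<b$ be arbitrary.

(i) $\mathcal C$ and $\mathcal C_1$ are open in $\mathcal X$.

(ii) There exist $0<\beta_1<\beta_2<\infty$ such that $y_d^\beta\in\mathcal C$ for $0<\beta<\beta_2$, $y_d^\beta\in\mathcal C_1$ for $\beta_1<\beta<\beta_2$, and $y_d^{\beta_2}\notin\mathcal C$.

(iii) $\mathcal C_1$ contains polynomials. □

**Proof**

(i) Each point of $\mathcal U$ has a neighbourhood contained in some $\mathcal Y_3(\Lambda)$, and $\mathcal Y_3(\Lambda)\subset\mathcal Y_1(\Lambda)$. So $\mathcal C$ is open by Corollary 3.1.

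It remains to show that $\mathcal C\setminus\mathcal C_1$ is closed in $\mathcal U$. Let $y_d\in\mathcal U$ be a limit of points of this set. By Proposition 6.1 and Fatou's lemma, its switching function satisfies (6.1).

Suppose that $y_d\notin\mathcal C$. With $M=1$, $w$ is then a nonzero constant near $0$. By (2.3) and (2.4), $\tau^{1/2}p'(\tau)$ has a nonzero limit at $0$, which contradicts (6.1). Thus $y_d\in\mathcal C$. Finally, (6.1) and the Cauchy-Schwarz inequality give $\nu\ge3/2$, so $y_d\notin\mathcal C_1$.

(ii) The function $y^c$ is $C^\infty$ on $[0,1]$, and $\Phi(y_d^\beta)=c$. The target $y_d^\beta$ has a jump at $x_0$, so it is not in $\mathcal R$. Hence $\beta\mapsto y_d^\beta$ is a continuous path in $\mathcal U$.

For $\beta\le1$ the path stays in a fixed class $\mathcal Y_1(\Lambda)$, and $\operatorname{dist}(y_d^\beta,\mathcal R)\le C\beta$. By Theorem 3.1, $y_d^\beta\in\mathcal C$ for small $\beta$. For large $\beta$ we have $p(0)=y(T,0)-y_d^\beta(0)<0$, so $y_d^\beta\notin\mathcal C$.

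Let $\beta_2=\inf\{\beta>0\ ;\ y_d^\beta\notin\mathcal C\}$. As $\mathcal C$ is open, $y_d^{\beta_2}\notin\mathcal C$. As $\mathcal C\setminus\mathcal C_1$ is closed in $\mathcal U$, the path avoids this set for $\beta$ near $\beta_2$. This proves (ii).

(iii) Polynomials are dense in $\mathcal X$, and $\mathcal C_1$ is open and nonempty. □

Taking $\alpha=c=0$ and $x_0=1/2$, we recover the test problem of [1] with a step of variable height.

**Corollary 6.1.** Let $\alpha=0$, $a=-1/2$, $b=2$ and $y_d=\beta\,1_{(0,1/2)}$. For every $T>0$ there exist $0<\beta_1<\beta_2$ such that the optimal control chatters for $0<\beta<\beta_2$, and obeys (5.2) for $\beta_1<\beta<\beta_2$. □

**Remark 6.1.** For an unreachable target, every minimizing sequence of admissible controls converges weakly-$*$ to the unique optimal control. As the limit is bang-bang, the convergence holds in $L^1$. When the optimal control chatters, the total variation of the sequence therefore tends to infinity. In particular, no method using a bounded number of switching times can reach the optimal value. □

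## VII - CONCLUSION

We studied problem (1.1) for unreachable targets which are $W^{2,\infty}$ near the controlled end and whose flux lies strictly between the bounds. In each class $\mathcal Y_1(\Lambda)$ the number of switchings is either at most $N_0$ or infinite. The infinite case is open, and contains all targets of the class close enough to the reachable set. For chattering targets which are $C^\infty$ near the controlled end, the switchings follow the law (5.1). The constant $1/(4\pi^2)$ is the smallest possible, and it is attained on a nonempty open set.

Several points are not settled. The case of a flux equal to $a$ or $b$ is not treated. We do not know whether orders $\nu>1$, including $\nu=\infty$, actually occur, nor whether $\mathcal C_1$ is dense in $\mathcal C$. The numbers $N_0$, $d_0$, $\beta_1$ and $\beta_2$ are not explicit, so we do not decide whether the height $\beta=1$ used in [1] lies in the chattering range.
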